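# Waitlists Under Preference Uncertainty: Binding Offers, Aggregate Risk, and Approximate Ex-Post Market Clearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a many-to-one market in which programs make binding offers in priority order and students keep their best offer. With $n$ programs, $M$ seats and independent preferences, one round of offers can leave total over- and under-enrollment of order $\sqrt{nM}$. Suppose that preferences follow a known distribution and are independent given one of $G$ unobserved aggregate states. I show that a coordinated waitlist policy reduces this total to $\varepsilon\sqrt{nM}$, with probability $1-\varepsilon$, in a number of rounds polynomial in $G/\varepsilon$. The bound on rounds does not depend on market size, capacities or priorities, and the outcome is exactly stable once capacities are adjusted by that total. Polynomial dependence on both $G$ and $1/\varepsilon$ is necessary. Under arbitrary correlation, no bound independent of market size exists.

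## 1 Introduction

A program that admits a student does not know whether she will come, and it cannot take the offer back. Ho (2025) shows that probabilistic offers allow all programs to meet their capacities in expectation. Realized enrollment may still miss its target, and that paper regards ex-post clearing as often unrealistic. In practice, programs repair the miss by returning to their waitlists a few times before a deadline. I ask how close to ex-post clearing a limited number of such rounds can bring a market.

There is reason for pessimism. A program that fills a seat often takes a student from a rival, which must then make another offer, and these chains can be as long as the market is large. Programs can save time by making more offers than they have empty seats. However, an excess acceptance cannot be undone, and it may start a new chain elsewhere. One might therefore expect the necessary number of rounds to grow with the market.

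The main result is that it need not grow. Throughout, the distribution of preferences is known, programs follow a jointly designed policy, and each student has a fixed ranking and keeps her best offer. Students report nothing else. I measure failure to clear by the *imbalance*: the number of students enrolled beyond capacity, plus the number of empty seats at programs that have not admitted everyone.

Consider first independent preferences, with $n$ programs and $M$ seats. The best guarantee on expected imbalance in one round is of order $\sqrt{nM}$. I show that $R$ rounds improve this guarantee by a factor of order $R^{-1/8}$, up to logarithms. This holds for all priorities, capacities and individual preference distributions. It covers both job markets with one position per employer and college markets with large classes.

The second part of the paper allows an unobserved aggregate state, such as a shift in the reputation of some programs. One round may then misallocate a constant share of all seats. Nevertheless, if preferences are independent given one of $G$ states, a number of rounds polynomial in $G/\varepsilon$ brings the imbalance down to $\varepsilon\sqrt{nM}$ with probability $1-\varepsilon$. Conversely, some markets need order $G$ rounds and some need order $1/\varepsilon$ rounds. With unrestricted correlation, a market with $n$ students and $n$ seats may need order $\sqrt n$ rounds.

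Up to a polynomial, the worst-case time needed to clear a market approximately is thus determined by the accuracy sought and the number of aggregate states. The guarantees concern total imbalance rather than each program separately, and I do not determine the best exponents.

### 1.1 Related Literature

The model follows Ho (2025), whose ex-ante cutoffs build on Azevedo and Leshno (2016). Arnosti (2022) develops a continuum model that retains the randomness of cutoffs when capacities are small. Measuring approximate stability by a change in capacities follows Nguyen and Vohra (2018).

Roth and Xing (1997) identify the time needed to process offers as a source of congestion. Che and Koh (2016) study strategic admissions under aggregate uncertainty, Dai and Jordan (2021) study learning in multi-stage markets, and Purohit et al. (2019) study a single employer facing uncertain acceptances. Grenet et al. (2022) and De Groote et al. (2025) provide evidence on sequential admissions in Germany and France.

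The closest results on rounds come from distributed computing. Floréen et al. (2010) show that truncated deferred acceptance is almost stable when lists have bounded length. Ostrovsky and Rosenbaum (2015) handle long lists by proposing in batches, and Chang and Chatterjee (2026) obtain a constant number of rounds for arbitrary lists. I borrow the ideas of batching and of averaging over the stopping round. The last two algorithms need no prior. However, they may drop a proposal after it is accepted, and they allow an $\varepsilon$ fraction of all acceptable *pairs* to block, so every agent may belong to a blocking pair. Here offers are binding, priorities are never violated, and the error is counted in seats.

Ashlagi et al. (2020), Agarwal and Cole (2023), and Cole and Jangir (2025) use a prior to direct applicants toward attainable partners, under structured utility models. The shortlists in my proofs are in the same spirit, but students neither submit nor obey them. To my knowledge, no earlier result bounds the number of rounds of binding offers independently of market size for general priorities and independent preferences.

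Sections 2 and 3 set out the model and the waitlist process. Section 4 treats independent preferences, Section 5 treats aggregate uncertainty, and Section 6 concludes. Proofs are in the appendices.

## 2 Model

There are $t$ students $s_1,\dots,s_t$ and a set $P$ of $n$ programs. Program $p$ has an integer capacity $M_p\ge1$ and a known strict priority, in which $s_k$ has rank $r_p(k)\in\{1,\dots,t\}$. Rank $1$ is the highest. Write

$$M=\sum_pM_p,\qquad \mu=M/n,\qquad \rho=\sqrt{nM}.$$

The letter $K$ denotes an absolute constant whose value may change between statements.

### 2.1 Preference Uncertainty and Information Structure

Each student receives a private signal and ranks programs by posterior expected utility. Let $\theta_k$, the *type* of $s_k$, be the resulting strict ranking of the programs she finds acceptable, and let $|\theta_k|$ be its length. Her type stays fixed during the matching process. The information structure matters only through the joint distribution of types, which is known.

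**Definition 2.1.** The market has *$G$ aggregate states* if there is a random variable $\gamma$ with at most $G$ values such that $\theta_1,\dots,\theta_t$ are independent given $\gamma$. Preferences are *independent* if this holds with $G=1$.

Programs do not observe $\gamma$. Students need not be identically distributed, and one student's values for different programs may be correlated in any way. In Ho's model, if signals are drawn independently given a state $\omega\in\Omega$, one can take $G=|\Omega|$. Independent idiosyncratic components of the state do not count toward $G$.

### 2.2 Cutoff and Demand

Under a cutoff $b\in\{0,\dots,t\}^n$, student $s_k$ has an offer from $p$ if $r_p(k)\le b_p$. She *holds* her best acceptable offer, if she has one. Let $D_p(b)$ be the realized number of students who hold $p$. It is weakly increasing in $b_p$ and weakly decreasing in the other cutoffs. Total demand $\sum_pD_p(b)$ is weakly increasing in $b$.

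To *round* a real number $z$ is to replace it by $\lfloor z+\zeta\rfloor$, where $\zeta$ is an independent uniform draw from $[0,1)$. An *ex-ante cutoff* $\beta\in[0,t]^n$ is implemented by rounding each coordinate. These are Ho's probabilistic offers. Each program's draw affects at most one student.

## 3 Matching with Waitlists

### 3.1 Matching Process

An *$R$-round policy* announces cutoffs $0=b^0\le b^1\le\dots\le b^R$. Cutoffs cannot fall, because offers are binding. After each round, every student keeps her best acceptable offer and declines the others. The next cutoff may depend on the *history*, which consists of the policy's random draws and the offers held after earlier rounds. The offers held after round $R$ form the final matching. A policy may stop early by repeating its last cutoff.

A student only ever compares programs that have admitted her. The model therefore also covers students who learn the value of a program only upon receiving its offer.

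### 3.2 Ex-Post Imbalance

**Definition 3.1.** The *imbalance* at $b$ is $\Delta(b)=\mathrm{Over}(b)+\mathrm{Vac}(b)$, where

$$\mathrm{Over}(b)=\sum_p\big(D_p(b)-M_p\big)^+,\qquad \mathrm{Vac}(b)=\sum_{p:\,b_p<t}\big(M_p-D_p(b)\big)^+.$$

The imbalance $\Delta$ of a policy is the imbalance at its final cutoff.

A student who prefers $p$ to her assignment has no offer from $p$, so she ranks below everyone enrolled there. Set $M_p'=D_p(b)$ if $b_p<t$, and $M'_p=\max\{M_p,D_p(b)\}$ otherwise. The realized matching is then stable, in the classical sense and with respect to the realized types, under capacities $M'$. Moreover, $\sum_p|M'_p-M_p|=\Delta(b)$.

### 3.3 Two Examples

**Example 3.1 (one round).** Let preferences be independent, and take an ex-ante cutoff $\beta$ that clears the market in Ho's sense: $\mathbb ED_p\le M_p$, with equality if $\beta_p<t$. Each $D_p$ is a sum of independent indicators, so

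$$\mathbb E\Delta\le\sum_p\mathbb E|D_p-\mathbb ED_p|\le\sum_p\sqrt{M_p}\le\sqrt{nM}.$$

This order cannot be improved in one round. Give each program $\mu$ seats and its own pool of $4\mu$ students, each of whom accepts that program with probability $1/2$ and accepts no other. Demand is binomial, and every cutoff leaves an expected imbalance of order at least $\sqrt\mu$ per program.

**Example 3.2 (one offer per empty seat).** Suppose that programs have one seat each, share a priority, and make one offer per round whenever their seat is empty. This is program-proposing deferred acceptance. After $R<t$ rounds, at most $R$ students have received an offer, so $\Delta\ge n-R$.

## 4 Main Result

### 4.1 Approximate Market Clearing

**Proposition 4.1.** *Suppose that preferences are independent. For every $R\ge1$, there is an $R$-round policy with*

$$\mathbb E\Delta\le K\sqrt{nM}\left(\frac{(1+\ln R)^2}{R}\right)^{1/8}.$$

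The difficulty is that a student may change programs up to $n$ times, and each change disturbs two enrollments. Most of these changes do not matter, since a better offer will come later. The proof finds a small set of changes that do matter and lets programs overbook freely against the rest.

**Definition 4.1.** A *trimming* specifies a number $z_p\in[0,t]$ for each program and a number $z_{k,\theta}\in[0,|\theta|]$ for each student and possible type. The *cap* $c_p$ is obtained by rounding $z_p$. The *shortlist* of $s_k$ is the initial segment of $\theta_k$ whose length is obtained by rounding $z_{k,\theta_k}$. A pair $(k,p)$ is *relevant* if $p$ is on her shortlist and $r_p(k)\le c_p$. In the *trimmed market*, only relevant pairs may match.

Take a stable matching of the trimmed market. Let $L_P$ count its empty seats at programs with $c_p<t$. Let $L_S$ count its unmatched students whose shortlist is shorter than their type. Neither number depends on the stable matching chosen.

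**Lemma 4.1.** *Suppose that preferences are independent, and let $0<\alpha\le1/2$. There is a trimming with $\mathbb EL_P\le\alpha\rho$ and $\mathbb EL_S\le2\alpha\rho$, in which the expected number of relevant pairs is at most $A:=7M/\alpha^2$.*

I use two policies. Both draw the caps at the start and never exceed them. Shortlists are only an accounting device: programs do not observe them, and students continue to accept offers outside them.

**Fixed waitlists.** Program $p$ gives student $s_k$ the weight $\Pr(p\text{ is on her shortlist})$. It divides its first $c_p$ students into consecutive batches, closing a batch as soon as its weight reaches a threshold $\delta$. In each round, it admits one further batch per empty seat, as long as batches remain. The process ends at a deadline fixed in advance.

**Proposition 4.2.** *Suppose that preferences are independent. For every $R\ge1$, there are fixed waitlists that use at most $R$ rounds and achieve $\mathbb E\Delta\le KMR^{-1/6}$. If $\mu\le R$, they can be chosen to achieve $\mathbb E\Delta\le K\rho(\mu/R)^{1/6}$.*

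Once the batches are designed, this policy is decentralized: each program observes only its own number of empty seats. When capacities are large, programs must also anticipate departures, which the second policy does.

**Repeated ex-ante clearing.** Fix $0<\lambda\le1/8$ and a reserve $h=(1+\ln R)/\lambda$. Consider a round that starts at cutoff $b$, with enrollments $d_p=D_p(b)$. For an ex-ante cutoff $\beta$ with $b\le\beta\le c$, let $x_p(\beta)$ be the expected number of students who newly take $p$ and have it on their shortlist. Let $y_p(\beta)$ be the expected number who leave $p$. Both expectations are conditional on the history. Define

$$F_p(\beta)=M_p-h-\big[d_p+(1+\lambda)x_p(\beta)-(1-\lambda)y_p(\beta)\big].\tag{1}$$

The policy implements a $\beta$ such that, for every $p$,

$$\beta_p>b_p\ \Rightarrow\ F_p(\beta)\ge0,\qquad \beta_p<c_p\ \Rightarrow\ F_p(\beta)\le0.\tag{2}$$

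Such a $\beta$ exists by Lemma A.1. Condition (2) is a version of Ho's clearing condition in which shortlisted arrivals are overstated, departures are understated, and other arrivals are ignored until they occur.

**Proposition 4.3.** *Suppose that preferences are independent. For every $R\ge1$, repeated ex-ante clearing with suitable parameters and at most $R$ rounds achieves*

$$\mathbb E\Delta\le K\rho\left(\frac{1+\ln R}{R}\right)^{1/4}+Kn(1+\ln R).$$

Under either policy, a large number of empty seats persists only while many relevant pairs are being used up. Lemma 4.1 limits the supply of these pairs, so some round must end with few empty seats. A counting argument then shows that over-enrollment is also small in that round, including the students whom the policy ignored. Proposition 4.1 follows by taking the better policy.

### 4.2 Discussion

The imbalance cannot fall faster than polynomially in $R$, even when programs do not compete.

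**Proposition 4.4.** *For all $n$ and $R$, there is a market with independent preferences and $n$ single-seat programs in which, under every $R$-round policy, each program contributes to the imbalance with probability at least $1/(11(R+1))$. In particular, $\mathbb E\Delta\ge\sqrt{nM}/(11(R+1))$.*

Probabilistic offers have a specific role in the upper bounds. They make expected vacancies continuous in the caps, and they make (1) continuous in $\beta$. The fixed-point arguments rely on both properties.

## 5 Aggregate Uncertainty and the Number of Rounds

### 5.1 Clearing Without Observing the State

With aggregate uncertainty, an offer that is safe in one state may cause irreversible over-enrollment in another. The policy below makes only offers that are safe in every state it still considers plausible. If many seats then remain empty, either the policy is making progress or it has evidence against a state that was holding it back.

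**Proposition 5.1.** *Suppose that the market has $G$ aggregate states, and let $0<\varepsilon<1$. There is a policy with at most $K(G/\varepsilon^3)^{18}$ rounds such that*

$$\Pr\big(\Delta>\varepsilon\sqrt{nM}\big)\le\varepsilon.$$

The states need not be statistically distinguishable, and the policy need not identify the true one. I have not optimized the exponent.

### 5.2 Correlation Can Delay Clearing

**Proposition 5.2.**

*(a) For all $G$ and $M$, there is a market with $G$ aggregate states and one program of capacity $M$ in which every $R$-round policy has $\Pr(\Delta\ge M)\ge1-R/G$.*

*(b) Let $n$ single-seat programs share a priority over $n$ students. Let all students share one uniformly random ranking of all programs. Every $R$-round policy has $\mathbb E\Delta\ge n/2-2R^2$.*

Part (b) also shows that knowledge of the distribution is needed in Proposition 4.1. Each realized ranking defines a market with deterministic, and hence independent, preferences. No single policy clears all of these markets quickly.

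Let $R^*(G,\varepsilon)$ be the least $R$ such that every market with $G$ aggregate states, of any size, has an $R$-round policy with $\Pr(\Delta>\varepsilon\sqrt{nM})\le\varepsilon$. Propositions 5.1 and 5.2(a), together with Proposition 4.4 for $n=1$, give the following.

**Corollary 5.1.** *For all $G\ge1$ and $0<\varepsilon<1$,*

$$\max\Big\{(1-\varepsilon)G,\ \frac1{11\varepsilon}-1\Big\}\le R^*(G,\varepsilon)\le K\Big(\frac G{\varepsilon^3}\Big)^{18}.$$

## 6 Concluding Remark

With a known distribution and a bounded number of aggregate states, waitlists turn ex-ante clearing into approximate ex-post clearing in a number of rounds that does not grow with the market. This does not require students to submit rankings or programs to withdraw offers.

The constants and exponents are too large to calibrate an actual admissions calendar. Under independence, the best exponent of $1/R$ lies between $1/8$ and $1$. The policies are obtained from fixed points, and I have not studied the cost of computing them. The outcome is stable for nearby capacities, which does not imply that it is close to a stable matching for the original ones. Finally, programs here follow a common plan and students do not act strategically. Whether similar bounds hold in equilibrium remains open.

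## References

Agarwal, I., & Cole, R. (2023). Stable matching: Choosing which proposals to make. arXiv:2204.04162.

Arnosti, N. (2022). A continuum model of stable matching with finite capacities. arXiv:2205.12881.

Ashlagi, I., Braverman, M., Kanoria, Y., & Shi, P. (2020). Clearing matching markets efficiently: Informative signals and match recommendations. *Management Science*, 66(5), 2163–2193.

Azevedo, E. M., & Leshno, J. D. (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy*, 124(5), 1235–1268.

Chang, Y.-J., & Chatterjee, K. (2026). A few shared random bits suffice for constant-round almost stable matching. arXiv:2608.24102.

Chatterjee, S. (2008). A new method of normal approximation. *Annals of Probability*, 36(4), 1584–1610.

Che, Y.-K., & Koh, Y. (2016). Decentralized college admissions. *Journal of Political Economy*, 124(5), 1295–1338.

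Cole, R., & Jangir, P. (2025). Distributed interview selection for stable matching in large random markets. arXiv:2506.19345.

Dai, X., & Jordan, M. I. (2021). Learning in multi-stage decentralized matching markets. arXiv:2102.06988.

De Groote, O., Fabre, A., Luflade, M., & Maurel, A. (2025). Sequential college admission mechanisms and off-platform options. NBER Working Paper 34105.

Floréen, P., Kaski, P., Polishchuk, V., & Suomela, J. (2010). Almost stable matchings by truncating the Gale–Shapley algorithm. *Algorithmica*, 58(1), 102–118.

Grenet, J., He, Y., & Kübler, D. (2022). Preference discovery in university admissions: The case for dynamic multioffer mechanisms. *Journal of Political Economy*, 130(6), 1427–1476.

Ho, Y.-T. (2025). Matching under preference uncertainty: Random allocation, informativeness, and welfare. arXiv preprint, November 2025.

Nguyen, T., & Vohra, R. (2018). Near-feasible stable matchings with couples. *American Economic Review*, 108(11), 3154–3169.

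Ostrovsky, R., & Rosenbaum, W. (2015). Fast distributed almost stable matchings. *Proceedings of PODC*. arXiv:1408.2782.

Purohit, M., Gollapudi, S., & Raghavan, M. (2019). Hiring under uncertainty. *Proceedings of ICML*.

Roth, A. E., & Sotomayor, M. (1990). *Two-Sided Matching*. Cambridge University Press.

Roth, A. E., & Xing, X. (1997). Turnaround time and bottlenecks in market clearing: Decentralized matching in the market for clinical psychologists. *Journal of Political Economy*, 105(2), 284–329.

## Appendix A. The Trimmed Market

### A.1 Two Standard Facts

**Lemma A.1.** *Let $F$ be a continuous map from a box $\prod_{i=1}^m[\underline z_i,\overline z_i]$ to $\mathbb R^m$. There is a point $z$ such that $z_i>\underline z_i$ implies $F_i(z)\ge0$, and $z_i<\overline z_i$ implies $F_i(z)\le0$.*

*Proof.* Apply Brouwer's theorem to the map that sends $z$ to the projection of $z+F(z)$ onto the box. ∎

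I use three facts about markets with strict preferences (Roth & Sotomayor, 1990, Lemma 5.6 and Theorems 2.22 and 2.25).

- Stable matchings correspond to those of the one-to-one market in which each program is split into seats.
- In that market, the same agents are unmatched in every stable matching.
- Adding a student makes every seat weakly better off, and every other student weakly worse off, in the student-optimal stable matching.

Let $U_k$ indicate that $s_k$ is unmatched in a stable matching, and let $V_p$ be the number of empty seats at $p$.

**Lemma A.2.** *If the list of one student $s_k$ changes, and $(U,V)$ becomes $(U',V')$, then*

$$\sum_{i\ne k}|U_i-U_i'|+\sum_p|V_p-V_p'|\le(1-U_k)+(1-U_k').$$

*Proof.* Add $s_k$ to the market without her. No filled seat becomes empty, and no other unmatched student becomes matched. Since matched students and filled seats are equal in number, the newly filled seats and newly unmatched students together number exactly $1-U_k$. Apply this to both lists and use the triangle inequality. ∎

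### A.2 Proof of Lemma 4.1

From now on, $U$ and $V$ refer to the trimmed market. Put $u=\alpha/\sqrt\mu\le1/2$ and $v=\alpha\sqrt\mu$. The quantities $\mathbb EV_p-v$ and $\mathbb E[U_k\mid\theta_k=\theta]-u$ are continuous in the trimming. By Lemma A.1, there is a trimming such that

$$\begin{aligned}z_p>0&\Rightarrow\mathbb EV_p\ge v,& z_{k,\theta}>0&\Rightarrow\mathbb E[U_k\mid\theta_k=\theta]\ge u,\\ z_p<t&\Rightarrow\mathbb EV_p\le v,& z_{k,\theta}<|\theta|&\Rightarrow\mathbb E[U_k\mid\theta_k=\theta]\le u.\end{aligned}$$

**Losses.** Since $c_p<t$ requires $z_p<t$, we have $\mathbb EL_P\le nv=\alpha\rho$.

Call $s_k$ *cut* if $z_{k,\theta_k}<|\theta_k|$. Conditional on being cut, she is matched with probability at least $1/2$. At most $M$ students are matched, so the expected number of cut students is at most $2M$. Only cut students contribute to $L_S$. Hence $\mathbb EL_S\le2uM=2\alpha\rho$.

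**Relevant pairs.** Call $(k,p)$ *sure* if $r_p(k)\le\lfloor z_p\rfloor$ and $p$ is among the first $\lfloor z_{k,\theta_k}\rfloor$ entries of $\theta_k$. Rounding adds at most one relevant pair per program and one per cut student. The expected number of relevant pairs that are not sure is thus at most $3M$.

Let $f_{kp}=U_k\mathbf 1\{(k,p)\text{ is sure}\}$. Stability gives $f_{kp}V_p=0$, since otherwise $(k,p)$ would block. By the choice of trimming,

$$-\operatorname{Cov}(f_{kp},V_p)=\mathbb Ef_{kp}\,\mathbb EV_p\ge uv\Pr\big((k,p)\text{ is sure}\big).\tag{3}$$

The trimmed market is a function of a vector $\xi$ of $t+n$ independent inputs. A student's input is her type together with her rounding draw, and a program's input is its rounding draw. Let $\xi'$ be an independent copy. Obtain $\xi^{(i)}$ from $\xi$ by replacing input $i$ with its copy, and obtain $\xi^{[i]}$ by replacing the first $i$ inputs. Then

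$$\operatorname{Cov}(f_{kp},V_p)=\frac12\sum_i\mathbb E\Big[\big(f_{kp}(\xi)-f_{kp}(\xi^{(i)})\big)\big(V_p(\xi^{[i-1]})-V_p(\xi^{[i]})\big)\Big].$$

This is the identity behind the Efron–Stein inequality (see Chatterjee, 2008). To verify it, telescope $\mathbb E[f_{kp}(\xi)(V_p(\xi)-V_p(\xi'))]$, and average the $i$th term with the one obtained by exchanging $\xi_i$ and $\xi_i'$.

Replacing one input changes the list and the sure pairs of at most one student. By Lemma A.2, for every $p$,

$$\sum_k|f_{kp}(\xi)-f_{kp}(\xi^{(i)})|\le3.$$

The same lemma bounds $\mathbb E\sum_p|V_p(\xi^{[i-1]})-V_p(\xi^{[i]})|$ by $2$ for a program's input, and by $2\Pr(U_k=0)$ for the input of $s_k$. Since $\sum_k\Pr(U_k=0)\le M$,

$$\sum_{k,p}|\operatorname{Cov}(f_{kp},V_p)|\le\tfrac32(2n+2M)\le6M.$$

By (3) and $uv=\alpha^2$, the expected number of relevant pairs is at most $6M/\alpha^2+3M\le7M/\alpha^2$. ∎

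### A.3 From the Trimmed Market to the Actual Market

For $b\le c$, let $\widetilde D_p(b)$ count the students who hold $p$ and have it on their shortlist. Shortlists are initial segments, so $\widetilde D$ is the demand in the trimmed market and has the same monotonicity properties as $D$. Define

$$J(b)=\sum_p\big(\widetilde D_p(b)-M_p\big)^+,\qquad W(b)=\sum_{p:\,b_p<c_p}\big(M_p-D_p(b)\big)^+.$$

Thus $J$ counts over-enrollment among shortlisted holders, and $W\le\mathrm{Vac}$ counts empty seats at programs below their caps.

**Lemma A.3.** *In every realization and for every cutoff $b\le c$,*

$$\sum_{p:\,b_p=c_p<t}\big(M_p-D_p(b)\big)^+\le L_P+J(b),\tag{4}$$

$$\mathrm{Over}(b)\le W(b)+L_S+J(b).\tag{5}$$

*Consequently,*

$$\Delta(b)\le2W(b)+2J(b)+L_P+L_S.\tag{6}$$

*Proof.* Take a stable matching of the trimmed market. Let $b_p^*$ be the rank of the lowest-priority student at $p$ if $p$ is full, and let $b^*_p=c_p$ otherwise. By stability, each student is matched to her best shortlisted offer under $b^*$, if she has one. So $\widetilde D_p(b^*)=M_p-V_p$.

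Let $b'$ be the coordinatewise maximum of $b$ and $b^*$, and put $e_p=\widetilde D_p(b')-\widetilde D_p(b^*)$. If $b_p\le b_p^*$, then $e_p\le0$. If $b_p>b_p^*$, then $b^*_p<c_p$, so $p$ is full and $e_p\le\widetilde D_p(b)-M_p$. Also $\sum_pe_p\ge0$, because total demand is monotone. Writing $e_p^-=(-e_p)^+$, we obtain

$$\sum_pe_p^-\le\sum_pe_p^+\le J(b).$$

If $b_p=c_p$, then $b'_p=b_p$, and so $D_p(b)\ge\widetilde D_p(b')=M_p-V_p+e_p$. Such a program has at most $V_p+e_p^-$ empty seats. This proves (4).

A student who holds an offer outside her shortlist at $b'$ has no shortlisted offer at $b^*$, so she is counted in $L_S$. Hence

$$\sum_pD_p(b)\le\sum_pD_p(b')\le M-\sum_pV_p+\sum_pe_p+L_S.$$

The total number of empty seats at $b$ is at most $W(b)+\sum_p(V_p+e_p^-)$. Substituting both bounds into

$$\mathrm{Over}(b)=\sum_pD_p(b)-M+\sum_p\big(M_p-D_p(b)\big)^+$$

gives $\mathrm{Over}(b)\le W(b)+L_S+\sum_pe_p^+$, which proves (5). Finally, $\mathrm{Vac}(b)$ is $W(b)$ plus the left side of (4), which gives (6). ∎

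## Appendix B. Omitted Proofs

Write $\ell=1+\ln R$. In the upper bounds, I evaluate the process at an independent, uniformly random round. Some deterministic deadline then does at least as well.

### B.1 Proof of Proposition 4.2

Use the trimming of Lemma 4.1. Caps are independent of shortlists, so the expected total weight of all batches is at most $A$. Every batch except a program's last has weight at least $\delta$. The expected number of batches is therefore at most $A/\delta+n$.

**Over-enrollment.** Let $Z_p$ count the unordered pairs of students who are in the same batch of $p$ and both shortlist $p$. Within a batch, the predecessors of any student have total weight below $\delta$. By independence, $\mathbb E\sum_pZ_p\le\delta A$.

Suppose that $p$ has $w>0$ empty seats and admits students from at most $w$ batches. A batch in which $m$ students shortlist $p$ brings at most $m\le1+\binom m2$ shortlisted holders. After the round,

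$$\widetilde D_p\le(M_p-w)+w+Z_p=M_p+Z_p.$$

In a round in which $p$ makes no offer, $\widetilde D_p$ cannot rise. Hence $J(b^j)\le\sum_pZ_p$ in every round $j$.

**Empty seats.** Imagine the process continuing for $R+1$ rounds. If $p$ is below its cap with $w$ empty seats after some round, then in the next round it completes $w$ batches or reaches its cap. The latter happens at most once, and $w\le M_p$. So $\sum_{j=1}^RW(b^j)$ is at most the number of batches plus $M$, and

$$\sum_{j=1}^R\mathbb EW(b^j)\le A/\delta+2M.\tag{7}$$

Take $\delta=R^{-1/2}$. At a uniformly random round in $\{1,\dots,R\}$, (6) gives

$$\mathbb E\Delta\le\frac{2(A/\delta+2M)}R+2\delta A+3\alpha\rho\le\frac{30M}{\alpha^2\sqrt R}+3\alpha\rho.$$

Since $\rho\le M$, the choice $\alpha=\frac12R^{-1/6}$ proves the first claim. If $\mu\le R$, the choice $\alpha=\frac12(\mu/R)^{1/6}$ proves the second, because $M=\rho\sqrt\mu$. ∎

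### B.2 Proof of Proposition 4.3

Use the trimming of Lemma 4.1. I first analyze a single round.

**Lemma B.1.** *Let preferences be independent. Fix a history of any policy, with current cutoff $b$, and let $b'$ be the rounding of $\beta$, where $b\le\beta\le c$. Conditional on the history,*

$$F_p(\beta)\ge0\ \Rightarrow\ \mathbb E\big(\widetilde D_p(b')-M_p\big)^+\le\frac1{\lambda R},\tag{8}$$

$$F_p(\beta)\le0\ \Rightarrow\ \mathbb E\big(M_p-D_p(b')\big)^+\le3\lambda(d_p-M_p)^++5\lambda x_p+3h.\tag{9}$$

*Proof.* Given the policy's draws, each cutoff is determined by the earlier holdings. The event that a given history occurs is therefore an intersection of events that each concern one student. So the students' inputs remain independent conditional on the history. Each new rounding draw affects at most one student, so their moves are independent as well.

Let $X_p$ and $Y_p$ be the realized numbers of shortlisted arrivals and of departures, with means $x_p$ and $y_p$. They are sums of independent indicators over disjoint sets of students, and

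$$\widetilde D_p(b')\le d_p+X_p-Y_p\le D_p(b').$$

Put $T=(X_p-x_p)-(Y_p-y_p)$ and $\sigma=x_p+y_p$. An indicator $I$ with mean $q$ satisfies $\mathbb Ee^{s(I-q)}\le e^{qs^2}$ for $|s|\le1$. Hence $\mathbb Ee^{\pm\lambda T}\le e^{\lambda^2\sigma}$. Since $z^+\le e^{\lambda z}/\lambda$ for all real $z$,

$$\mathbb E(\pm T-\lambda\sigma-a)^+\le e^{-\lambda a}/\lambda\qquad\text{for }a\ge0.\tag{10}$$

If $F_p\ge0$, then $\widetilde D_p(b')-M_p\le T-\lambda\sigma-h$. Now (10) with $a=h$ gives (8).

If $F_p\le0$, then $M_p-D_p(b')\le-T+\lambda\sigma+h$. By (10) with $a=0$, the expected positive part is at most $1/\lambda+2\lambda\sigma+h$. The inequality $F_p\le0$ also gives

$$(1-\lambda)\sigma\le(d_p-M_p)^++2x_p+h.$$

Since $\lambda\le1/8$ and $1/\lambda\le h$, (9) follows. ∎

Now run the policy for $R$ rounds. The quantity $\widetilde D_p$ can rise only in a round with $\beta_p>b_p$, and then $F_p\ge0$ by (2). Summing (8) over programs and rounds gives

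$$\mathbb EJ(b^j)\le n/\lambda\le nh\qquad\text{for }j\le R.\tag{11}$$

Let $X^j$ be the total number of shortlisted arrivals in round $j$. Each such arrival uses a different relevant pair, so $\sum_j\mathbb EX^j\le A$. A program that ends a round below its cap had $\beta_p<c_p$. By (2) and (9),

$$\mathbb EW(b^j)\le3\lambda\,\mathbb E\,\mathrm{Over}(b^{j-1})+5\lambda\,\mathbb EX^j+3nh.$$

Let $\overline W$ be the average of $\mathbb EW(b^j)$ over $1\le j\le R$. Using $\mathrm{Over}(b^0)=0$, (5) and (11),

$$\overline W\le\tfrac38\big(\overline W+2\alpha\rho+nh\big)+5\lambda A/R+3nh.$$

Solving for $\overline W$ and applying (6) at a uniformly random round gives

$$\mathbb E\Delta\le6\alpha\rho+13nh+16\lambda A/R.$$

Choose $\alpha=\frac12(\ell/R)^{1/4}$ and $\lambda=\min\{1/8,\ \alpha\sqrt{R\ell/\mu}\}$. Then

$$\lambda A/R\le14\rho(\ell/R)^{1/4},\qquad nh\le8n\ell+2\rho(\ell/R)^{1/4},$$

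and the proposition follows. ∎

### B.3 Proof of Proposition 4.1

Let $\varphi=(\ell^2/(4R))^{1/8}$. Since $\ell\le2\sqrt R$, we have $\varphi\le1$. If $\mu\le R\varphi^6$, Proposition 4.2 gives $\mathbb E\Delta\le K\rho\varphi$. Otherwise $n\ell=\rho\ell/\sqrt\mu\le2\rho\varphi$. Since also $(\ell/R)^{1/4}\le2\varphi$, Proposition 4.3 gives the same bound. ∎

### B.4 Proof of Proposition 4.4

Give each program its own pool of $m=2(R+1)$ students, ranked at the top of its priority. Independently, each finds that program acceptable with probability $1/m$, and she accepts no other.

Fix $p$, the policy's draws, and the types in all other pools. Consider the run in which nobody in the pool of $p$ accepts. Its cutoffs divide the pool into at most $R+1$ blocks: one per round, and one of students never admitted. At least $m-(R+1)=R+1$ pairs of students share a block.

Suppose that exactly two students in the pool find $p$ acceptable, and that they share a block. The run is unchanged until that block is admitted. If it is admitted, $p$ ends with two students. If it is not, $p$ ends empty with $b_p<t$. Each such pair is the set of willing students with probability $m^{-2}(1-1/m)^{m-2}\ge1/(em^2)$. These events are disjoint, so $p$ contributes to $\Delta$ with probability at least

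$$\frac{R+1}{em^2}=\frac1{4e(R+1)}\ge\frac1{11(R+1)}.\qquad∎$$

### B.5 Proof of Proposition 5.1

It suffices to show, for $\varepsilon\le1/4$, that $\Pr(\Delta>\varepsilon\rho)\le K\varepsilon$, since $\varepsilon$ can then be divided by a constant. Put

$$\kappa=G/\varepsilon,\qquad\tau=\varepsilon^3/G\le1/64,\qquad\text{so that }\kappa\tau=\varepsilon^2.$$

For each state $g$ of positive probability, apply Lemma 4.1 with $\alpha=\tau$ to the distribution of types given $g$. Thus $A=7M/\tau^2$. The policy draws the caps $c^g$ for all states at the start. Shortlists, $L_P$, $L_S$ and $J$ refer to the trimming of the true state $\gamma$. I write $\mathbb E[Q;\mathcal E]$ for $\mathbb E[Q\mathbf 1_{\mathcal E}]$.

**Live states.** Initially all these states are *live*. At the end of each round, the policy permanently discards every state whose posterior probability is below $1/\kappa$. It never exceeds the caps of a live state, and it makes no further offers if no state is live.

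For each $g$, conditioning on the history at which it is discarded shows that $\Pr(\gamma=g,\ g\text{ is discarded})\le1/\kappa$. Hence

$$\Pr(\gamma\text{ is ever discarded})\le\varepsilon.\tag{12}$$

Suppose that the quantities $Q_g\ge0$ are determined by the history through round $j\ge1$. Live states have posterior probability at least $1/\kappa$, so

$$\mathbb E\sum_{g\text{ live after }j}Q_g\le\kappa\,\mathbb E[Q_\gamma;\ \gamma\text{ live after }j].\tag{13}$$

While $\gamma$ is live, (5) gives $\Delta\le2\,\mathrm{Vac}+L_S+J$, and $\mathbb EL_S\le2\tau\rho$. By Markov's inequality, it is therefore enough to find an event $\mathcal E$ on which $\gamma$ is live at the deadline, such that

$$\Pr(\mathcal E)\ge1-2\varepsilon,\qquad\mathbb E[\mathrm{Vac}+J;\ \mathcal E]\le K\varepsilon^2\rho.\tag{14}$$

**Case 1: $\sqrt\mu\le\tau^{-6}$.** Here $M\le\tau^{-6}\rho$. Take $R=\lceil\tau^{-18}\rceil$, and form batches for each state with $\delta=\tau^9$. Then $\delta A\le7\tau\rho$ and $A/\delta+2M\le9\tau^{-17}\rho$.

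When $p$ has $w>0$ empty seats, each live state $g$ proposes the cutoff that completes the next $w$ unfinished $g$-batches, or $c_p^g$ if fewer remain. The program adopts the smallest proposal. While $\gamma$ is live, the program admits students from at most $w$ of the $\gamma$-batches. The over-enrollment argument of B.1 therefore gives

$$\mathbb E[J(b^j);\ \gamma\text{ live after }j]\le\delta A\le7\tau\rho.$$

Suppose that some state is live after round $j$, and split $\mathrm{Vac}(b^j)$ into two parts.

The first part consists of empty seats at programs strictly below all live caps. In the next round, such a program with $w$ empty seats completes $w$ batches of some state or reaches that state's cap. As in (7), the expected sum of this part over $R$ rounds is at most $G(A/\delta+2M)$. Its average per round is at most $9G\tau\rho\le9\varepsilon^2\rho$.

The second part is at most $\sum_{g\text{ live}}Q_g$, where $Q_g$ counts empty seats at programs with $b_p^j=c_p^g<t$. By (13) and (4), its expectation is at most $\kappa(\tau\rho+7\tau\rho)=8\varepsilon^2\rho$.

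Stop at a uniformly random round, and let $\mathcal E$ be the event that $\gamma$ is then live. Together with (12), these bounds give (14).

**Case 2: $\sqrt\mu>\tau^{-6}$.** Take $R=\lceil\tau^{-5}\rceil$, so that $\ell\le1/\tau$. Set $\lambda=\ell/(\tau\sqrt\mu)\le\tau^4$ and $h=\ell/\lambda$. Then

$$nh=\tau\rho,\qquad\kappa\lambda\le\tau^3,\qquad\lambda M\le\rho/\tau^2,\qquad\lambda A/R\le7\tau\rho.\tag{15}$$

For a live state $g$, define $F_p^g$ by (1), with expectations conditional on the history and on $\gamma=g$. In each round, use Lemma A.1 to solve (2) with

$$F_p=\min_{g\text{ live}}F^g_p,\qquad c_p=\min_{g\text{ live}}c^g_p.$$

Conditional on $\gamma=g$, Lemma B.1 applies to $F_p^g$. A program raises its cutoff only if $F_p^g\ge0$ for all live $g$. As in (11),

$$\mathbb E[J(b^j);\ \gamma\text{ live at the start of round }j]\le nh=\tau\rho.\tag{16}$$

Let $X^j$ count the shortlisted arrivals in round $j$ if $\gamma$ is live at its start, and let $X^j=0$ otherwise. Again $\sum_j\mathbb EX^j\le A$.

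By (2), at the start of round $j$ each program can be assigned to a live state $g$ such that either $\beta_p=c_p^g$ or $F^g_p(\beta)\le0$. Let $Q_g$ be the contribution to $\mathrm{Vac}(b^j)$ of the programs assigned to $g$. Let $B$ be any event determined by the history before round $j$, and let $B'$ be the event that $B$ occurs and $\gamma$ is live at the start of that round.

Among the programs assigned to $\gamma$, apply (4) and (16) to those with $\beta_p=c_p^\gamma$, and apply (9) to the others. This gives

$$\mathbb E[Q_\gamma;B']\le2\tau\rho+3\lambda\,\mathbb E[\mathrm{Over}(b^{j-1});B']+5\lambda\,\mathbb EX^j+3\tau\rho.$$

By (5) and (16),

$$\mathbb E[\mathrm{Over}(b^{j-1});B']\le\mathbb E[\mathrm{Vac}(b^{j-1});B]+3\tau\rho.$$

Call a round *calm* if some state is live at its start and none is discarded at its end. In a calm round, $\mathrm{Vac}(b^j)$ is the sum of $Q_g$ over the states that remain live. Applying (13) to $Q_g\mathbf 1_B$ yields

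$$\mathbb E[\mathrm{Vac}(b^j);\ B,\ j\text{ calm}]\le\kappa\Big(3\lambda\,\mathbb E[\mathrm{Vac}(b^{j-1});B]+5\lambda\,\mathbb EX^j+7\tau\rho\Big).\tag{17}$$

Now let $j$ be uniform on $\{2,\dots,R\}$. Both $\mathbb EX^j$ and $\mathbb EX^{j-1}$ are at most $2A/R$. Apply (17) to round $j-1$, with $B$ the whole space, and use $\mathrm{Vac}\le M$ and (15):

$$\mathbb E[\mathrm{Vac}(b^{j-1});\ j-1\text{ calm}]\le\kappa(3\lambda M+77\tau\rho)\le80\kappa\rho/\tau^2.$$

Next apply (17) to round $j$, with $B$ the event that round $j-1$ is calm:

$$\mathbb E[\mathrm{Vac}(b^j);\ j-1\text{ and }j\text{ calm}]\le\kappa\big(240\kappa\lambda\rho/\tau^2+77\tau\rho\big)\le317\varepsilon^2\rho.$$

Stop at round $j$. Let $\mathcal E$ be the event that $\gamma$ is then live and rounds $j-1$ and $j$ are calm. If $\gamma$ is never discarded in the full $R$-round process, at most $G$ rounds fail to be calm. By (12), the complement of $\mathcal E$ has probability at most $\varepsilon+2G/(R-1)\le2\varepsilon$. Together with (16), this proves (14).

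In both cases the policy uses at most $\lceil(G/\varepsilon^3)^{18}\rceil$ rounds. ∎

### B.6 Proof of Proposition 5.2

By conditioning on its random draws, we may assume that the policy is deterministic.

**(a)** Let $t=2GM$, and let $\gamma$ be uniform on $\{1,\dots,G\}$. In state $g$, a student finds the program acceptable exactly when her rank exceeds $2(g-1)M$. Until someone accepts, the policy follows one fixed sequence of at most $R$ cutoffs.

Consider state $g$. If no cutoff in the sequence exceeds $2(g-1)M$, all $M$ seats stay empty. If the first cutoff that does so is at least $2gM$, the program is over-enrolled by at least $M$. Thus $\Delta<M$ requires a member of the sequence to lie strictly between $2(g-1)M$ and $2gM$. These intervals are disjoint, so this is possible in at most $R$ states.

**(b)** Generate the common ranking from independent qualities $q_p$, uniform on $[0,1]$, with higher quality preferred. In each round, order the programs by decreasing cutoff, breaking ties by a fixed rule. Call a program a *record* if its quality exceeds that of every earlier program. Each student's offers form an initial segment of this order, so every held program is a record.

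After each round, reveal the records and their qualities. This information determines all holdings. Conditional on everything revealed, the unrevealed qualities are independent, and $q_p$ is uniform on some interval $[0,\bar q_p]$. Initially $\bar q_p=1$. In each round, the bound of a non-record becomes the minimum of its old bound and the quality of the last record before it. For a revealed program, set $\bar q_p=q_p$.

Let $a_j=1-j/(2R)$, and let $B_j$ be the set of programs with $\bar q_p<a_j$ after round $j$. Then $B_0$ is empty. In round $j+1$, scan the programs outside $B_j$ in that round's order. Independently, each has $q_p\ge a_{j+1}$ with conditional probability at least $1/(2R)$. From the first such program onward, the running maximum is at least $a_{j+1}$, so no further scanned program enters $B_{j+1}$. Hence $\mathbb E|B_{j+1}\setminus B_j|\le2R$, and $\mathbb E|B_R|\le2R^2$.

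A program with $q_p<1/2$ that is held at the end has been revealed, so it belongs to $B_R$. The expected number of empty programs is therefore at least $n/2-2R^2$. If no final cutoff equals $t$, every empty program counts toward $\mathrm{Vac}$. If some final cutoff equals $t$, all $n$ students are matched, and $\mathrm{Over}$ equals the number of empty programs. In either case $\Delta$ is at least that number. ∎
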